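# A Coupon Collector Problem with Shared Packs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each run, a pack of $d\ge2$ distinct coupons is drawn uniformly from $n$ types. Then $d$ collectors empty it in turn, each keeping the coupon of which he has the fewest copies. Nobody stops picking. Fix $d$ and $m$, and let $n\to\infty$. If the picking order never changes, we show that collector $j\ge2$ needs on average $\frac nI(\log n-\frac32\log\log n)+O(n)$ runs to complete $m$ sets, where $I=d-j+1-(j-1)\log\frac d{j-1}$. If a fresh uniform order is drawn in each run, each collector needs on average $n\log n-\Theta(n(\log\log n)^2)$ runs. Fair sharing therefore removes the factor $d$ that a lone collector gains from choosing.

## 1. Introduction

A collector who receives one uniform coupon per run needs about $n\log n$ runs to see all $n$ types. Xu and Tang [14] offered him $d$ distinct coupons per run and let him keep the least-collected one. They found that his time drops by a factor $d$, although he throws away $d-1$ coupons in every run.

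This paper asks what the rejected coupons are worth to somebody else. The question arises in a card draft, where a pack is passed around a table. It also fits the scheduling interpretation of [14], when several transmitters share the $d$ users who currently have good channels.

In our model the packs are independent uniform $d$-subsets of $\{1,\dots,n\}$, with $d\ge2$. Collectors $1,\dots,d$ each take one coupon from every pack. Each takes a remaining coupon of which he holds the fewest copies, breaking ties uniformly. The rule does not depend on a target number of sets, so *everybody continues to pick after finishing*. All our results use this convention.

Let $D^{d,j}_{m,n}$ be the number of runs until collector $j$ holds $m$ complete sets when the order is always $1,\dots,d$. For fixed $d$, $m$ and $2\le j\le d$, we prove

$$E(D^{d,j}_{m,n})=\frac n{I_{d,j}}\Big(\log n-\frac32\log\log n\Big)+O(n),\qquad I_{d,j}=d-j+1-(j-1)\log\frac d{j-1}.\tag{1}$$

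Unlike in the classical problem, the second term is negative and does not depend on $m$.

One might try to share the first collector's advantage by drawing an independent uniform order in each run. Let $\widetilde D^d_{m,n}$ be the resulting time of a given collector. For fixed $d$ and $m$, we prove

$$E(\widetilde D^d_{m,n})=n\log n-\Theta\big(n(\log\log n)^2\big).\tag{2}$$

To first order, nobody then does better than a collector with no choice.

Section 2 reviews earlier work. Section 3 shows that under the fixed order the first $d-1$ collections stay balanced. Sections 4 and 5 derive lower and upper bounds from this, and Section 6 combines them into (1). Section 7 proves (2), and Section 8 tabulates the constants.

Throughout, $n$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and $m$ unless stated otherwise.

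## 2. Existing Results

- **One collector, no choice.** For fixed $m$, the mean is $n\log n+(m-1)n\log\log n+O(n)$ [11].

- **One collector, $d$ choices.** This is our case $j=1$. For fixed $d$ and $m$, the mean is $\frac nd(\log n+(m-1)\log\log n)+O(n)$ [14]. For $m=1$, Doumas and Spektor [7] give a full expansion and a Gumbel limit.

- **Several collectors, no choice.** In the siblings problem, one coupon arrives per run and duplicates are handed down a line of collectors [2, 8, 10]. Sibling $j$ finishes when every type has appeared $j$ times, so all siblings have the same leading term $n\log n$.

- **Balanced allocations.** The first collector performs greedy $d$-choice allocation [3], whose long-run balance is studied in [4, 12]. Our exponential potentials are inspired by Peres, Talwar and Wieder [12]. Their analysis does not directly cover later collectors, whose offers are biased by the other collections.

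We know of no earlier result for $j\ge2$ or for the random order. The coefficient $3/2$ in (1) comes from a ballot estimate, as it does in Bramson's theorem on branching Brownian motion [5].

## 3. Balance of the Collections

The order is fixed in Sections 3–6. Let $X_i^b[k]$ be the number of coupons of type $i$ held by collector $b$ after $k$ runs, and put $x_i^b[k]=X_i^b[k]-k/n$. Write $\langle v\rangle=\frac1n\sum_iv_i$, with functions of vectors taken coordinatewise. Thus $\langle x^b\rangle=0$.

**Theorem 1.**

(a) *There are $c,C$, depending only on $d$, such that $E\langle e^{c|x^b[k]|}\rangle\le C$ for all $k\ge0$ and $b\le d-1$.*

(b) *For every $A>0$ there are $\beta,C>0$, depending on $A$ and $d$, with the following property. With probability at least $1-n^{-2}$, we have $\langle e^{\beta|x^b[k]|}\rangle\le C$ for all $k\le An\log n$ and $b\le d-1$.*

We implement the tie-breaking as follows. Before a pack is drawn, each collector ranks all types by increasing number of copies, with ties in random order. He then takes the available type that he ranks first.

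We first show that earlier collectors cannot prevent a later one from comparing two types that both reach him often.

**Lemma 1.** *Fix $b\le d-1$ and the rankings. Let $R$ be the part of the pack that reaches collector $b$, and let $p_i=P(i\in R)$.*

(a) *For $i\ne i'$, we have $P(i,i'\in R)\ge4^{-d}p_ip_{i'}$.*

(b) *If $0<\varepsilon<1$ and $n\ge2d/\varepsilon$, then at most $\varepsilon n$ types have $np_i<(\varepsilon/2)^d$.*

**Proof.** (a) Let $\Gamma(U)$ be the set that the first $b-1$ collectors would take from a set $U$. Induction on the number of collectors gives two familiar properties of choice functions, for sets of size at least $b-1$:

- If $U'\subseteq U$, then $U'\setminus\Gamma(U')\subseteq U\setminus\Gamma(U)$.
- If $\Gamma(U)\subseteq U'\subseteq U$, then $\Gamma(U')=\Gamma(U)$.

Take independent packs $S$ and $S'$, conditioned to contain $i$ and $i'$ respectively, and put $U=S\cup S'$. Form $S''$ from $i,i'$ and a uniform $(d-2)$-subset of $U\setminus\{i,i'\}$. By symmetry, $S''$ is a uniform pack conditioned to contain both types.

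With probability $(n/d)^2p_ip_{i'}$ we have $i\notin\Gamma(S)$ and $i'\notin\Gamma(S')$. Then $i,i'\notin\Gamma(U)$. Since $|\Gamma(U)|\le d-2$ and $|U\setminus\{i,i'\}|\le2d-2$, the conditional probability that $\Gamma(U)\subseteq S''$ is at least $4^{1-d}$. In that case $i,i'\notin\Gamma(S'')$. Finally, a pack contains both types with probability at least $d^2/(2n^2)$. Multiplying gives (a).

(b) A set $U$ of more than $\varepsilon n$ types contains the whole pack with probability at least $(\varepsilon/2)^d$. Hence $\sum_{i\in U}p_i\ge(\varepsilon/2)^d$, which proves (b). ∎

Put
$$\varepsilon=\frac1{64d},\qquad\delta=(\varepsilon/2)^d,\qquad\gamma=d^{-2}4^{-d},\qquad\eta=\frac{\gamma\delta}{2d}.$$
Let $\kappa>0$ be small, and set $\alpha_b=\kappa^{d+b}$. For $b\le d-1$ define
$$y^b=\sum_{a<b}x^a,\qquad z^{b,\pm}=\pm\big((d-b+1)x^b+y^b\big)-\eta y^b,$$
$$\Phi_b^\pm=\langle e^{\alpha_bz^{b,\pm}}\rangle,\qquad\Lambda_b=\log\Phi_b^++\log\Phi_b^-.$$
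The term $y^b$ in the bracket cancels the bias created by earlier collectors. The term $-\eta y^b$ will handle types that rarely reach $b$.

Jensen's inequality gives $\Phi_b^\pm\ge1$. Also $|x_i^b|\le\max_\pm z_i^{b,\pm}+2|y_i^b|$. By induction,
$$|x_i^b|\le3^{b-1}\max_{a\le b,\,\pm}(z_i^{a,\pm})^+.$$
Consequently
$$\Big\langle\exp\Big(3^{-d}\alpha_b\sum_{a\le b}|x^a|\Big)\Big\rangle\le1+2\sum_{a\le b}e^{\Lambda_a}.\tag{3}$$

In the next lemma, $\Delta$ denotes the change in one run and expectations are conditional on the current state. The constants depend only on $d$, and in particular not on $\kappa$.

**Lemma 2.** *Let $\kappa$ be small enough in terms of $d$, and put $\|z^b\|=\max_{i,\pm}|z_i^{b,\pm}|$.*

(a) *We have $E|\Delta\Lambda_b|\le C\alpha_b/n$ and $|\Delta\Lambda_b|\le C\alpha_b\min\{1,e^{\alpha_b\|z^b\|}/n\}$.*

(b) *If $\Lambda_b\ge3$ and $\Lambda_a\le4$ for all $a<b$, then $E\Delta\Lambda_b\le-\eta\alpha_b/(8n)$.*

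**Proof.** Condition also on the rankings. Fix a sign and drop the indices $b,\pm$. Let $S$ be the pack, $i^*$ the type taken by $b$, and $r=d-b+1\ge2$.

Put $h_i=e^{\alpha z_i}/\Phi$, so that $\langle h\rangle=1$ and $\Delta\log\Phi=\log\langle he^{\alpha\Delta z}\rangle$. Since $|\Delta z_i|\le C(\mathbf 1_{i\in S}+1/n)$,
$$|\Delta\log\Phi|\le\frac{C\alpha}n\Big(1+\sum_{i\in S}h_i\Big).$$
This proves (a). The same bound on $\Delta z_i$, with $\log u\le u-1$, gives
$$nE\Delta\log\Phi\le\alpha E\sum_ih_i\Delta z_i+C\alpha^2.\tag{4}$$

Directly from the definitions,
$$\Delta(rx_i+y_i)=\Big(\mathbf 1_{i\in S}-\frac dn\Big)+\big(r\mathbf 1_{i=i^*}-\mathbf 1_{i\in R}\big),\qquad E\Delta y_i=\frac rn-p_i.$$
Let $\mu=r^{-1}\sum_ip_ih_i$, and note that $\sum_ip_i=r$ and $\mu\le d$. Then
$$E\sum_ih_i\Delta z_i=-E\sum_{i\in R}\pm(h_i-h_{i^*})-\eta r(1-\mu).\tag{5}$$

*The first term of (5).* Put $f_i=e^{4\alpha|y_i|}-1$. For $i\in R$ we have $x_i\ge x_{i^*}$, and so $\pm(z_i-z_{i^*})\ge-4\max(|y_i|,|y_{i^*}|)$. Whenever $\pm(h_i-h_{i^*})$ is negative, it follows that
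$$|h_i-h_{i^*}|\le\min(h_i,h_{i^*})\max(f_i,f_{i^*})\le h_if_{i^*}+h_{i^*}f_i.$$
The triangle inequality therefore gives
$$\sum_{i\in R}\pm(h_i-h_{i^*})\ge d^{-2}\sum_{i,i'\in R}|h_i-h_{i'}|-2\sum_{i,i'\in S,\ i\ne i'}h_if_{i'}.$$
By Lemma 1(a) and Jensen's inequality, the expectation of the right side is at least
$$\gamma\sum_ip_i|h_i-\mu|-2d^2\langle f\rangle.$$

*The second term of (5).* By Lemma 1(b),
$$1-\mu=\langle|h-\mu|\rangle-2\langle(\mu-h)^+\rangle\ge\tfrac12\langle|h-1|\rangle-2\varepsilon d-\frac2\delta\sum_ip_i|h_i-\mu|.$$
Since $2\eta r/\delta\le\gamma$, the two estimates combine to
$$E\sum_ih_i\Delta z_i\le-\eta r\Big(\tfrac12\langle|h-1|\rangle-\tfrac1{32}\Big)+2d^2\langle f\rangle.\tag{6}$$

*Combining the signs.* Assume the hypotheses of (b). If $b=1$, then $f=0$. Otherwise (3) for $b-1$ and Jensen's inequality give $1+\langle f\rangle\le(2de^4)^{4\cdot3^d\kappa}$. In both cases $\langle f\rangle\le C\kappa\le1/4$.

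At least three quarters of the types thus have $f_i\le1$. For these types,
$$h_i^+h_i^-=e^{-2\alpha\eta y_i-\Lambda_b}\le2e^{-3}<\tfrac14,$$
so one of $h_i^\pm$ is below $1/2$. Hence $\langle|h^+-1|\rangle+\langle|h^--1|\rangle\ge3/8$. Summing (4) and (6) over the two signs gives $nE\Delta\Lambda_b\le\alpha(-\eta/4+C\kappa)$. This proves (b). ∎

**Proof of Theorem 1.** Define $\psi$ by $\psi(0)=0$ and $\psi'(u)=\min\{1,(u-3)^+\}$, and let $V=\sum_{b<d}\psi(\Lambda_b)$. Initially $V=0$. Since $\Lambda_b\le V+4$, inequality (3) gives
$$\langle e^{\beta|x^b|}\rangle\le Ce^V\quad(b<d),\qquad\beta=3^{-d}\alpha_{d-1}.\tag{7}$$

If $V\ge d$, there is a least $b$ with $\Lambda_b>4$. We use $\Delta\psi(\Lambda_a)\le\psi'(\Lambda_a)\Delta\Lambda_a+(\Delta\Lambda_a)^2$. For $a<b$, either $\psi'(\Lambda_a)=0$ or Lemma 2(b) applies, so the linear term has nonpositive mean. Use Lemma 2(b) for $a=b$, and Lemma 2(a) for all remaining terms. Since $\alpha_1^2\le\kappa\alpha_b$, for small $\kappa$ we get
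$$nE\Delta V\le-\eta\alpha_b/8+C\kappa\alpha_b+C\alpha_1^2\le-\eta\alpha_{d-1}/16.$$

We finish with the drift argument of Hajek [9], now allowing constants to depend on $\kappa$. Suppose that $|\Delta V|\le\rho$ surely in the current state, and that $\theta\rho$ is at most a small constant. From $e^u\le1+u+u^2$ for $|u|\le1$, and $E|\Delta V|\le C/n$, we obtain
$$Ee^{\theta(V+\Delta V)}\le(1-c\theta/n)e^{\theta V}+C\theta e^{\theta d}/n.$$
If $c\theta\le n$, iteration gives
$$E\big[e^{\theta V[k]};\ \text{the bound $\rho$ was valid in all states before run }k\big]\le Ce^{\theta d}.\tag{8}$$

For (a), take $\rho=C$ and a small constant $\theta\le1$. Then apply (7), (8) and Jensen's inequality.

For (b), Chernoff's bound gives $A'=A'(A,d)$ such that, with probability at least $1-n^{-3}$, no type is offered more than $A'\log n$ times in $An\log n$ runs. Choose $\kappa$ small in terms of $A$ and $d$. As long as no type exceeds this number of offers, Lemma 2(a) allows $\rho=Cn^{-1/2}$. Take $\theta=n^{1/4}$. By (8) and a union bound, $V\le d+1$ throughout with probability at least $1-n^{-2}$. Now use (7). ∎

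For $j<d$, Theorem 1(a) gives $P(D^{d,j}_{m,n}>k)\le Cne^{-c(k/n-m)}$, with constants independent of $m$. In particular,
$$mn\le E(D^{d,j}_{m,n})\le mn+C_d\,n\log n\qquad\text{for all }m\ge1,\ j<d.$$

If $X_i^d[k]<m$, then either type $i$ was offered at most $(d-\frac12)k/n$ times, or $\sum_{b<d}x_i^b[k]>k/(2n)-m$. Chernoff's bound and Theorem 1(a) handle these two cases. So for fixed $m$ and every $j\le d$,
$$P(D^{d,j}_{m,n}>k)\le Cne^{-ck/n}.\tag{9}$$

## 4. Lower Bound on $E(D^{d,j}_{m,n})$

Fix $2\le j\le d$, and write
$$a=j-1,\qquad\lambda=\log(d/a),\qquad I=I_{d,j}=d-a-a\lambda>0,$$
$$g(t)=(1+t)^{-3/2}e^{-It},\qquad t_n=\frac{\log n-\frac32\log\log n}I.$$
Then $c\le ng(t_n)\le C$.

Let runs occur at the jumps of a Poisson process $K$ of rate $n$, and write $X_i^b(s)=X_i^b[K(s)]$. The offers of type $i$ form a Poisson process $N_i$ of rate $d$. The idea is that each earlier collector absorbs about one copy of $i$ per unit time. So $i$ fails to reach collector $j$ roughly when $N_i(s)$ stays below the line $as$.

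Fix $A\ge\max(2/I,2/c)$, with $c$ from (9). Let $G$ be the event that, for all $s\le A\log n$,
$$|K(s)/n-s|\le1\qquad\text{and}\qquad\max_{b<d}\langle e^{\beta|X^b(s)-s|}\rangle\le C_0.\tag{10}$$
By Theorem 1(b) and the exponential maximal inequality for $K$, we can choose $\beta$ and $C_0$ so that $P(G)\ge1-1/n$.

**Lemma 3.** *Fix a type $i$, offered at times $\tau_1<\tau_2<\cdots$. On an extended probability space there are i.i.d. variables $\xi_\ell\ge0$, independent of $N_i$, with $P(\xi_\ell>u)=\min\{1,d^2C_0e^{-\beta u}\}$. They can be chosen so that the following holds on $G$, for $\tau_\ell\le A\log n$ and $b\le d-1$.*

- *If collector $b$ keeps the $\ell$th offer of $i$, then $X_i^b(\tau_\ell-)\le\tau_\ell+\xi_\ell$.*
- *If it reaches him and he passes it on, then $X_i^b(\tau_\ell-)\ge\tau_\ell-\xi_\ell$.*

**Proof.** Let $\zeta_\ell$ be the maximum of $|X_{i'}^b(\tau_\ell-)-\tau_\ell|$ over $b<d$ and the other types $i'$ in the pack. Replace it by $0$ if the second inequality of (10) fails at $\tau_\ell-$.

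Condition on the whole process $N_i$, the history before $\tau_\ell$, and $\xi_1,\dots,\xi_{\ell-1}$. The other types in the pack are still uniform, so $\zeta_\ell>u$ has conditional probability at most $d^2C_0e^{-\beta u}$. Quantile coupling gives $\xi_\ell\ge\zeta_\ell$ with exactly the stated conditional law. This proves the independence claims.

A collector $b<d$ sees at least two coupons. If he keeps $i$, he holds at least as many copies of another type in the pack. If he passes $i$ on, he holds at most as many copies of the type he takes. ∎

The next estimate is standard; see [1] for results of this kind. We include the usual proof.

**Lemma 4.** *Let $N$ be a Poisson process of rate $d$ and $W(s)=as-N(s)$. For $x,y,t\ge0$,*
$$P\big(x+W\ge0\text{ on }[0,t],\ x+W(t)\in[y,y+1)\big)\le C(1+x)(1+y)e^{\lambda(x-y)}g(t).$$
*Moreover, $q(x,t)=P(x+W\ge0\text{ on }[0,t])$ satisfies*
$$q(x,t)\le C(1+x)e^{\lambda x}g(t),\qquad q(0,t)\ge cg(t).$$

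**Proof.** Let $N$ have rate $a$ under $P^*$. On $[0,t]$ we have $dP/dP^*=e^{-It-\lambda W(t)}$. The case $t\le1$ is then immediate, so let $t\ge1$.

Under $P^*$, both $W(s)$ and $W(s)^2-as$ are martingales. Stop them when $W$ leaves $[-x,\sqrt t)$. Exit at the top has probability at most $(1+x)/\sqrt t$, and the mean exit time is at most $(1+x)\sqrt t$. So $W\ge-x$ on $[0,t/3]$ with probability at most $C(1+x)/\sqrt t$.

On the event in question, the reversed process $W(t)-W(t-s)$ stays below $y+1$ for $s\le t/3$. The same argument bounds the probability of this by $C(1+y)/\sqrt t$. Given the increments on the two outer thirds, the middle increment must lie in a unit interval, which has probability at most $C/\sqrt t$. This proves the first bound. Summing over integers $y$ proves the second.

Takács's ballot theorem [13] states that, given $N(t)=k\le at$, we have $W\ge0$ on $[0,t]$ with probability $1-k/(at)$. Take $k=\lfloor at\rfloor-1$. Stirling's formula gives $P(N(t)=k)\ge ct^{-1/2}e^{-It}$, and the last bound follows. ∎

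**Lemma 5.** *Let $B_i$ be an event determined, in the same way for every $i$, by the times and picking orders of the offers of $i$ in $[0,t]$. Suppose that deleting offers preserves $B_i$. Under either picking order, $Z=\sum_i\mathbf 1_{B_i}$ satisfies*
$$P(Z\le EZ/2)\le4/EZ+4(e^{2d^2t/n}-1).$$

**Proof.** Packs containing both $i$ and $i'$ arrive at rate at most $d^2/n$. Deleting them turns $B_i$ and $B_{i'}$ into larger, independent events, each of some probability $p$. Also $P(B_i)\ge pe^{-d^2t/n}$. Thus $P(B_i\cap B_{i'})\le e^{2d^2t/n}P(B_i)^2$, and Chebyshev's inequality applies. ∎

**Theorem 2.** *Let $T_0$ be the first time by which every type has reached collector $j$. For $0\le v\le t_n/2$,*
$$P(T_0\le t_n-v)\le Ce^{-cv}.$$

**Proof.** Put $t=t_n-v$ and $u=Iv/(2d)\le t$. Let
$$B_i=\{N_i(s)\le a(s-u)^+\text{ for all }s\le t\},\qquad Z=\sum_i\mathbf 1_{B_i}.$$
By Lemma 4, $P(B_i)=e^{-du}q(0,t-u)\ge ce^{-du}g(t-u)$. Hence $EZ\ge ce^{Iv/2}$.

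Let $B_i'$ be the event that $B_i$ and $G$ hold and yet $i$ reaches collector $j$ by time $t$. Suppose this first happens at the $\ell$th offer. The first $a$ collectors then hold $\ell-1$ copies between them, and all of them pass the new copy on. By Lemma 3, $\xi_\ell\ge\tau_\ell-(\ell-1)/a$.

Write $\tau_\ell=u+s$ and $W(s)=as-N_i(u+s)$. The last inequality becomes $\xi_\ell\ge u+W(s-)/a$. We sum its probability over the offers, using the Poisson compensation formula and the monotonicity of $q$ in $x$:
$$P(B_i')\le Ce^{-du-\beta u}\int_0^{t-u}E\Big[e^{-\beta W(s)/a}\,q(W(s),t-u-s);\ W\ge0\text{ on }[0,s]\Big]ds.$$
Here $W$ starts at $0$, and the factor $e^{-du}$ accounts for $N_i(u)=0$.

By Lemma 4, the integrand is at most
$$Cg(s)g(t-u-s)\sum_{y\ge0}(1+y)^2e^{-\beta y/a}.$$
Splitting at the midpoint shows that $\int_0^wg(s)g(w-s)\,ds\le Cg(w)$ for every $w$. Hence $P(B_i')\le Ce^{-\beta u}P(B_i)$.

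On $G\cap\{T_0\le t\}$ we have $\sum_i\mathbf 1_{B_i'}=Z$. Lemma 5 and Markov's inequality now give
$$P(T_0\le t)\le C\frac{\log n}n+Ce^{-Iv/2}+Ce^{-\beta u}\le Ce^{-cv}.\qquad∎$$

## 5. Upper Bound on $E(D^{d,j}_{m,n})$

An earlier collector sometimes keeps a coupon of which he already has many copies. We allow for this by delaying each offer by its mark $\xi_\ell$.

**Theorem 3.** *Let $T$ be the time at which collector $j$ completes $m$ sets. For $t\le A\log n$,*
$$P(\{T>t\}\cap G)\le Cng(t).$$

**Proof.** Fix $i$, and put
$$M(s)=\#\{\ell:\ \tau_\ell-\xi_\ell\ge m,\ \ \tau_\ell+\xi_\ell\le s\}.$$
Suppose that $G$ holds and $X_i^j(t)<m$, and let $s\le t$.

Collector $j$ never passes on an offer counted by $M(s)$. For $j<d$ this follows from Lemma 3, and for $j=d$ he has no choice. He keeps fewer than $m$ offers in all. By Lemma 3, an earlier collector keeps a counted offer only while he holds at most $s$ copies, so he keeps at most $s+1$ of them. Therefore
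$$M(s)\le a(s+1)+m\qquad\text{for all }s\le t.\tag{11}$$

By the marking and mapping theorems, $M$ is a Poisson process with mean function
$$\nu(s)=d\,E(s-m-2\xi_1)^+\ge d(s-s_0),\qquad s_0=m+2E\xi_1.$$
Represent it as $M(s)=N(\nu(s)/d)$, where $N$ has rate $d$. For $t\ge s_0$, (11) implies $N(s)\le as+a(s_0+1)+m$ on $[0,t-s_0]$. By Lemma 4, this has probability at most $Cg(t)$. The same bound is trivial for $t<s_0$. Summing over $i$ finishes the proof. ∎

## 6. An Asymptotic Analysis ($n\to\infty$)

**Theorem 4.** *Fix $d\ge2$, $m\ge1$ and $2\le j\le d$. For all large $n$ and all $v\ge0$,*
$$P\big(|D^{d,j}_{m,n}/n-t_n|>v\big)\le Ce^{-cv}.$$
*In particular, (1) holds. Both statements also hold for the number of runs until the coupons rejected by the first $j-1$ collectors contain $m$ complete sets.*

**Proof.** Both random variables lie between $K(T_0)$ and $K(T)$. On $G$, we have $|K(s)/n-s|\le1$ for $s\le A\log n$.

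For $v\le t_n/2$, the lower tail follows from Theorem 2. It extends to $v\le t_n$ by monotonicity, after halving $c$, and it vanishes for larger $v$.

If $t_n+v\le A\log n$, Theorem 3 bounds the upper tail by $Ce^{-Iv}+1/n\le Ce^{-cv}$. For larger $v$, use (9) and the choice of $A$. Integrating the tails gives (1). ∎

The case $j=2$ answers our opening question. The discards of the collector in [14] form $m$ complete sets after
$$\frac{n(\log n-\frac32\log\log n)}{d-1-\log d}+O(n)$$
runs on average. A second collector who keeps just one discard per run needs only $O(n)$ more runs on average.

## 7. A Random Picking Order

Now let every run have an independent uniform picking order. Put $L=\log\log n$.

**Theorem 5.** *Fix $d\ge2$ and $m\ge1$. For all large $n$,*
$$cnL^2\le n\log n-E(\widetilde D^d_{m,n})\le CnL^2.$$

We keep the continuous time of Section 4 and follow collector 1. His completion time $\widetilde T$ satisfies $E(\widetilde D^d_{m,n})=nE\widetilde T$. Let $N_i^b$ count the offers of $i$ in runs where $b$ picks first. For each $i$, the processes $N_i^1,\dots,N_i^d$ are independent Poisson processes of rate one.

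**Lemma 6.** *We have $P(\widetilde T>s)\le2^mne^{-s/2}$. Also, fix a collector $b$ and $s,x>0$. With probability at least $1-e^{x^2/s}/n$, the fraction of types with $X_i^b(s)\le s-x$ is at most $2e^{-x^2/(2s)}$.*

**Proof.** We use the majorization coupling of [3]. It rests on the following fact from that paper: majorization between two sorted integer vectors is preserved when $1$ is added at the same position in both.

A collector in position $p$ takes one of his $p$ best-ranked types in the pack. As $p$ is uniform, the $p$th of these has a uniform rank $J\in\{1,\dots,n\}$, given the past. In the same run, add $1$ to the $J$th smallest coordinate of an auxiliary vector $Y$, started at $0$.

The coordinates of $Y$ are independent Poisson processes of rate one. The collector's actual choice has rank at most $J$, so $Y(s)$ always majorizes $X^b(s)$. In particular $\min X^b(s)\ge\min Y(s)$, which gives the first claim.

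Majorization also gives $\langle e^{-\theta X^b(s)}\rangle\le\langle e^{-\theta Y(s)}\rangle$ for $\theta>0$. The right side has mean at most $e^{-s\theta+s\theta^2/2}$. Its variance divided by its squared mean is at most $e^{s\theta^2}/n$. Take $\theta=x/s$, and bound by Chebyshev's inequality the probability that it exceeds twice its mean. ∎

### 7.1. Lower bound on the mean

Let $\frac12\log n\le t\le\log n$, $w=3\sqrt L$ and $\phi(s)=((\sqrt s-w)^+)^2$.

Apply Lemma 6 at every positive integer time $k\le\log n$, with $x=w\sqrt k$. If $s\ge9w^2$ and $k=\lfloor s\rfloor$, then $\phi(s)\le k-w\sqrt k$. We obtain an event $G_1$, with $P(G_1^c)\le n^{-1/2}$, on which the following holds. For all $b$ and $9w^2\le s\le t$, at most a fraction $(\log n)^{-3}$ of the types have $X_i^b(s)\le\phi(s)$.

Let $B_i$ be the event that $N_i^1(t)=0$ and, for every $b\ge2$,
$$N_i^b(9w^2)=0,\qquad N_i^b(s)\le\phi(s)\quad(s\le t).\tag{12}$$

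To estimate the probability of (12), give $N_i^b$ the intensity $\varrho(s)=(1-3w/\sqrt s)^+$ under a measure $P^*$. Its mean function is then $((\sqrt s-3w)^+)^2$. A Poisson variable $N$ of mean $\nu$ satisfies the Chernoff bound $P(\sqrt N\ge\sqrt\nu+w)\le e^{-w^2}$. A union bound over integer times shows that (12) has $P^*$-probability at least $1/2$.

The relative entropy of $P^*$ with respect to $P$ on $[0,t]$ is
$$H=\int_0^t(\varrho\log\varrho-\varrho+1)\,ds\le\int_0^t(1-\varrho)^2ds\le9w^2(1+\log t)\le CL^2.$$
Every event $B$ satisfies $P^*(B)\log(1/P(B))\le H+\log2$. It follows that $P(B_i)\ge e^{-t-C_2L^2}$ for a constant $C_2$. Choose $t=\log n-(C_2+1)L^2$, so that $\sum_iP(B_i)\ge e^{L^2}$.

Condition on processes $N_i^1,\dots,N_i^d$ satisfying $B_i$. There are at most $dt$ offers of $i$ by time $t$. As long as each has been kept by the first picker, the first picker of an offer at time $s$ holds at most $\phi(s)$ copies. He passes $i$ on only if the pack contains another type of which he has at most $\phi(s)$ copies. While the bound defining $G_1$ holds, this has probability at most $d(\log n)^{-3}$. Hence
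$$P(B_i\cap G_1\cap\{X_i^1(t)>0\})\le d^2(\log n)^{-2}P(B_i).$$
As in Theorem 2, Lemma 5 and Markov's inequality give $P(\widetilde T\le t)=O((\log n)^{-2})$. Thus $E\widetilde T\ge t-o(1)$, as required.

### 7.2. Upper bound on the mean

Again let $\frac12\log n\le t\le\log n$. Put $s_k=2^k\sqrt t$ and $s_k'=s_k+\sqrt{s_k}$ for $1\le k\le k_0$, where $k_0$ is maximal with $s_{k_0}\le t/2$. Then $cL\le k_0\le CL$.

*A typical event.* Let $c_1=1/(40d)$, and let $G_2$ be the event that both of the following hold.

1. At time $8L$, at most a fraction $2/\log n$ of the types have $X_i^1<m$.
2. For each $k$ there is $b_k\ge2$ such that at least a fraction $t^{-1/20}$ of the types have $X_i^{b_k}(s_k')\le s_k-c_1\sqrt{s_kL}$.

We claim that $P(G_2^c)\le n^{-1/2}$. Property 1 follows from Lemma 6 with $s=8L$ and $x=4L$.

For property 2, take $s=s_k'$ and $x=\sqrt{sL/10}$. The moderate deviation estimate for the Poisson law gives
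$$P(N_i(s)\le ds-x)=e^{-(1+o(1))L/(20d)}\ge e^{-L/35}.$$
By Lemma 5, at least a fraction $\frac12e^{-L/35}$ of the types have $N_i(s)\le ds-x$. By Lemma 6, at most a fraction $2e^{-L/25}$ have $X_i^1(s)\le s-0.9x$. Each of these statements fails with probability at most $(\log n)^C/n$.

When both hold, at least a fraction $\frac14e^{-L/35}$ of the types have $\sum_{b\ge2}X_i^b(s)\le(d-1)s-x/10$. Each such type has $X_i^b(s)\le s-x/(10d)$ for some $b\ge2$. The pigeonhole principle gives property 2, and the claim follows.

*A change of measure.* Fix $i$ and let $F=G_2\cap\{X_i^1(t)<m\}$. Call a pack *clean* if it contains $i$ and collector 1 has at least $m$ copies of every other type in it. Define three counting processes.

- $H_1$ counts clean packs for which collector 1 is first.
- $H_2$ counts clean packs for which collector 1 is second and the first picker leaves $i$.
- $H_3$ counts all packs containing $i$ for which the first picker is not collector 1 and leaves $i$.

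On $F$ we have $H_1(t)+H_2(t)<m$. Let $\chi_1,\chi_2,\chi_3$ be the predictable intensities, and put $\Sigma=\int_0^t\chi_3\,ds$.

On $G_2$, a pack containing $i$ after time $8L$ is unclean with conditional probability at most $2d/\log n$. Given that someone else is first, collector 1 is second with probability $1/(d-1)$, independently of the first pick. Thus on $G_2$,
$$\int_0^t\chi_1\,ds\ge t-9L,\qquad\int_0^t\chi_2\,ds\ge\frac\Sigma{d-1}-9L.\tag{13}$$

We use two standard facts about a counting process $H$ with bounded intensity $\chi$ [6]. First, $\exp(\theta H(t)-(e^\theta-1)\int_0^t\chi)$ has mean one. Second, using this variable as a density multiplies the intensity of $H$ by $e^\theta$. It leaves unchanged the intensities of processes that share no jumps with $H$.

Define $P^*$ in this way from $H_1$, with $\theta=-\log t$. By (13), the density is at least $e^{t-CL}$ on $F$, so
$$P(F)\le e^{-t+CL}P^*(F).\tag{14}$$
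The intensities of $H_2$, $H_3$ and $N_i^b$ for $b\ge2$ are unchanged. In particular, each such $N_i^b$ is still a Poisson process of rate one.

*Bounding $P^*(F)$.* Apply the mean-one identity to $H_2$ with $\theta=-1$, and to $H_3$ with $\theta=1$. Together with (13), this gives
$$P^*(F,\ \Sigma\ge t^{1/10})+P^*(\Sigma<t^{1/10},\ H_3(t)\ge t^{1/4})\le Ce^{-ct^{1/10}}.\tag{15}$$

Suppose now that $F$ holds, $\Sigma<t^{1/10}$ and $H_3(t)<t^{1/4}$. Then $X_i^{b_k}(s_k)\le s_k-c_1\sqrt{s_kL}$ for every $k$. Otherwise collector $b_k$ would strictly prefer at least $nt^{-1/20}$ other types to $i$ throughout $(s_k,s_k']$. That would give $\Sigma\ge\sqrt{s_k}\,t^{-1/20}\ge t^{1/5}$, a contradiction. Consequently
$$N_i^{b_k}(s_k)\le X_i^{b_k}(s_k)+H_3(t)\le s_k-\tfrac12c_1\sqrt{s_kL}.$$
So there are $b\ge2$ and a set $J$ of at least $k_0/d$ indices with
$$\Xi:=\sum_{k\in J}\frac{s_k-N_i^b(s_k)}{\sqrt{s_k}}\ge\tfrac12c_1|J|\sqrt L.\tag{16}$$

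For fixed $b$ and $J$, put $f=\sum_{k\in J}s_k^{-1/2}\mathbf 1_{[0,s_k]}$. Then $\int f^2=\sum_{k,k'\in J}2^{-|k-k'|/2}\le6|J|$. For $\theta>0$,
$$E^*e^{\theta\Xi}=\exp\int(e^{-\theta f}-1+\theta f)\le e^{3\theta^2|J|}.$$
Hence (16) has probability at most $e^{-c_1^2|J|L/48}$. There are only $e^{O(L)}$ choices of $b$ and $J$. With (15), this gives $P^*(F)\le e^{-cL^2}$.

*Conclusion.* By (14), there is $c_2>0$ such that $P(F)\le e^{-t-2c_2L^2}$. Take $t=\log n-c_2L^2$ and sum over $i$:
$$P(\widetilde T>t)\le e^{-c_2L^2}+n^{-1/2}=o(1/\log n).$$
Use this bound for the tail on $[t,3\log n]$, and Lemma 6 beyond $3\log n$. Integration gives $E\widetilde T\le t+o(1)$. This completes the proof of Theorem 5. ∎

## 8. Numerical Examples

The table lists the coefficient of $n\log n$ in the mean collection time, for any fixed $m$. The entries are evaluated from [14], (1) and (2).

| $d$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ | Random order |
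|---|---|---|---|---|---|---|
| 2 | 0.500 | 3.259 | | | | 1 |
| 3 | 0.333 | 1.109 | 5.289 | | | 1 |
| 4 | 0.250 | 0.620 | 1.629 | 7.302 | | 1 |
| 5 | 0.200 | 0.418 | 0.857 | 2.139 | 9.309 | 1 |

For $d=3$, Theorem 4 shows that receiving *both* discards of the first collector is asymptotically slower than receiving one uniform coupon per run.

With $a=j-1$, we also have $I_{d,j}=\int_a^d(1-a/v)\,dv\ge(d-a)^2/(2d)$. Therefore all but at most $\sqrt{2d}$ of the collectors are asymptotically faster under the fixed order than under the random one.

## 9. Conclusion and Future Work

For fixed $d$ and $m$, we determined the mean time of every later collector in a fixed order up to $O(n)$. We also showed that a uniformly random order leaves each collector a gain of order only $n(\log\log n)^2$ over having no choice.

Several questions remain. Theorem 4 gives tightness on the scale $n$ but does not identify a limit law. Theorem 5 does not determine a constant in front of $n(\log\log n)^2$. It would also be interesting to treat other orders, such as a deterministic rotation, and collectors who choose strategically against one another.
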